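# The Price of a Threshold: Tight Bounds for Auditing Monotone Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Huang and Juba gave a PTAS for auditing statistical parity over homogeneous halfspace subgroups under Gaussian data, and a hardness result for general halfspaces. That hardness was later extended to homogeneous halfspaces, but the hard classifiers oscillate rapidly. We ask how far the PTAS can be improved when the classifier is monotone in each attribute. For homogeneous halfspaces it becomes fully polynomial: additive error $\epsilon$ in dimension $d$ takes time $O(d^2/\epsilon^3)$. Our main result is that this improvement cannot extend to general halfspaces. Statistical query auditors need complexity $d^{\Omega(\log(1/\epsilon))}$, and under sub-exponential LWE there is no fully polynomial auditor of any kind. The exponent is optimal, as we show with an auditor running in time $d^{O(\log(1/\epsilon))}2^{\mathrm{poly}(1/\epsilon)}$. Both lower bounds also hold for homogeneous halfspaces once a single attribute is exempt from monotonicity.

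## 1 INTRODUCTION

A subgroup fairness audit searches a large family of groups for one whose acceptance rate differs from that of the population [2]. Hsu, Huang and Juba [1] studied this task for halfspace subgroups and Gaussian attributes, with no assumption on the classifier. They treated the decisions as arbitrary labels, as in agnostic learning. In an audit, however, the labels come from a designed system, and a regulator can constrain the design. We determine how much one common constraint, monotonicity, reduces the dependence of the audit on the dimension.

### 1.1 Background and Motivation

**Example 1.1.** A lender must ensure that raising an applicant's income, savings or length of employment never lowers the chance of approval. Such shape constraints have been advocated on ethical grounds [4]. An auditor who knows that the constraint holds sees only a sample of attributes and decisions. The auditor wants to know the largest disparity that the rule creates.

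The algorithm in [1] is for homogeneous halfspaces, whose boundary passes through the origin, while the lower bound there is for general halfspaces. This suggests that the threshold causes the difficulty. Huang and Juba [3] then proved the same hardness for homogeneous halfspaces, so those results do not separate the two families. We show that for monotone classifiers the families do separate, and we find the size of the gap.

### 1.2 Challenges of Hiding Unfairness in a Monotone Classifier

The reductions in [1, 3] use labels that are periodic along a secret direction and that look independent of the attributes. A monotone classifier cannot behave this way, because any unfairness on a halfspace is visible in its first moments. Adding a monotone trend to a periodic label does not immediately help either. The trend has an unfair halfspace of its own, and the hidden halfspace has to be *more* unfair than that one.

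Our construction uses a large threshold $t$. Tilting such a halfspace by an angle $T/t$ moves its typical member a distance $T$ in the hidden direction, but only about $T^2/t$ against the trend. The hidden gain can therefore exceed the visible loss.

### 1.3 Our Contribution

The table summarizes the results for additive error $\epsilon$. In its last two rows, lower bounds are for statistical query (SQ) algorithms, and $\Theta$ ignores a factor depending only on $\epsilon$.

| Classifier | Homogeneous halfspaces | General halfspaces |
|---|---|---|
| Arbitrary | LWE-hard at $\epsilon=\log^{-0.51}d$ [3] | LWE-hard at $\epsilon=\log^{-0.51}d$ [1] |
| Monotone | $O(d^2/\epsilon^3)$ (Theorem 5.1) | $d^{\Theta(\log(1/\epsilon))}$ (Theorems 4.1, 5.3) |
| Monotone except in one attribute | $d^{\Omega(\log(1/\epsilon))}$ (Corollary 4.5) | $d^{\Omega(\log(1/\epsilon))}$ |

Theorem 4.3 gives a superpolynomial lower bound against all algorithms, under the sub-exponential LWE assumption used in [1].

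**Remark 1.2.** The lower bounds apply to non-constructive auditing, and to auditors that may return any efficiently recognizable subgroup. As in [1], the hard decisions are random given the observed attributes. Equivalently, they are a deterministic monotone function of those attributes and one unobserved attribute.

Section 2 gives definitions, and Section 3 the construction. Section 4 derives the lower bounds. Section 5 gives the two algorithms, and Section 6 lists what remains open.

### 1.4 Related Work

For arbitrary labels, the exponent of $d$ in agnostically learning Gaussian halfspaces is $\tilde\Theta(1/\epsilon^2)$ for SQ algorithms, including proper ones [5, 6]. Query access to the labels removes the dependence of this exponent on $\epsilon$ [17]. Our auditors, like those in [1], see only samples. Dachman-Soled et al. [15] study monotone *concepts* with arbitrary labels, whereas our labels are monotone.

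The closest analogue of our results concerns general Massart noise. There Diakonikolas et al. [8] found an exponent logarithmic in the bias of the target halfspace, and a related bound holds for reliable learning [16]. Those models require a target halfspace that is consistent with the noise, and they do not require monotone labels.

We use several existing ideas:

- Hiding a direction by matching moments comes from [10], and the SQ counting argument from [11].
- Sparse secrets were used for Gaussian hardness results in [12, 13, 14].
- Gradient steps on a sigmoidal objective appear in [9].
- Extracting directions from Hermite tensors appears in [7, 8], and low-degree approximation of exponential tilts in [8].

The new ingredients are the monotone construction (Theorem 3.1) and two structural facts (Lemmas 5.2 and 5.4).

## 2 PRELIMINARIES

Throughout, $\mathbf x\sim\mathcal N(0,I_d)$ with $d\ge2$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $h_j$ for the orthonormal Hermite polynomials. The notations $\mathbf v\ge0$ and $|\mathbf v|$ are coordinatewise. Running times count real arithmetic operations.

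**Definition 2.1 (Monotone classifier).** A classifier with decision $c\in\{\pm1\}$ is described by $f(\mathbf x)=\Pr\{c=1\mid\mathbf x\}$. It is *monotone* if $f$ is nondecreasing in each coordinate.

The statistical parity unfairness [2] of a subgroup $g\subseteq\mathbb R^d$ is
$$\Pr\{g\}\,\big|\Pr\{c=1\}-\Pr\{c=1\mid g\}\big|=|\mathrm{Cov}(f,\mathbb 1_g)|.$$
For a unit vector $\mathbf v$, let $U_f(\mathbf v,t)=\mathrm{Cov}(f,\mathbb 1\{\mathbf v\cdot\mathbf x\ge t\})$. This is $1$-Lipschitz in $t$, and $U_f(-\mathbf v,-t)=-U_f(\mathbf v,t)$.

**Definition 2.2 (Auditor).** Let $\mathrm{opt}$ be the supremum of the unfairness over a family of subgroups. An *$\epsilon$-auditor* receives examples $(\mathbf x,c)$ and, with probability at least $2/3$, returns a member of the family with unfairness at least $\mathrm{opt}-\epsilon$. A *non-constructive* one returns a number within $\epsilon$ of $\mathrm{opt}$.

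An SQ auditor sees no examples. It submits functions $\chi(\mathbf x,c)\in[-1,1]$ and receives their expectations up to a tolerance $\tau$.

**Fact 2.3.** If $f$ is monotone, then $U_f(|\mathbf v|,t)\ge U_f(\mathbf v,t)$. Hence, for either family of halfspaces, $\mathrm{opt}$ is the supremum of $U_f$ over normals $\mathbf v\ge0$.

*Proof.* Flip one negative $v_i$ and condition on the other coordinates. A half-line $\{x_i\le-y\}$ is replaced by $\{x_i\ge y\}$. The integral of $f$ changes by $\int_{|y|}^\infty(f(x_i)-f(-x_i))\varphi(x_i)\,dx_i\ge0$. ∎

**Fact 2.4.** If $\mathbf v,\mathbf v'$ make an angle $\alpha$, then $|U_f(\mathbf v,t)-U_f(\mathbf v',t)|\le\alpha/\pi$. Moreover, for $0<\epsilon<1$, the function
$$f^\epsilon(\mathbf x)=\mathbb E_{\boldsymbol\xi\sim\mathcal N(0,I)}f(\mathbf x\cos\epsilon+\boldsymbol\xi\sin\epsilon)$$
is smooth, is monotone if $f$ is, and satisfies $\|\nabla f^\epsilon\|\le1/\epsilon$ and $|U_{f^\epsilon}-U_f|\le\epsilon/\pi$.

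*Proof.* As $\mathbf v$ traverses a great circle, $\mathbf v\cdot\mathbf x$ crosses $t$ at most twice. By rotational invariance, an arc of length $\alpha$ contains a crossing with probability at most $\alpha/\pi$. The same argument in $\mathbb R^{2d}$ compares $U_{f^\epsilon}$ with $U_f$. Finally, $\nabla f^\epsilon=\cot\epsilon\cdot\mathbb E[f(\mathbf x\cos\epsilon+\boldsymbol\xi\sin\epsilon)\boldsymbol\xi]$. ∎

Replacing $\mathbf x$ by $\mathbf x\cos\epsilon+\boldsymbol\xi\sin\epsilon$ turns examples for $f$ into examples for $f^\epsilon$.

In *learning with errors* (LWE), one receives pairs $(\mathbf a,Y)$ with $\mathbf a$ uniform in $\mathbb Z_q^\ell$. The task is to decide whether $Y$ is uniform and independent of $\mathbf a$, or $Y=\mathbf a\cdot\boldsymbol\omega+e \bmod q$. Here $\boldsymbol\omega$ is a secret and $e$ is discrete Gaussian noise.

**Assumption 2.5 (Sub-exponential LWE; cf. [1, 13]).** Let $q\le\mathrm{poly}(\ell)$, let the secret be uniform, and let the noise have width $C\sqrt\ell$ for a large constant $C$. For every $\alpha<1$, no algorithm running in time $2^{O(\ell^\alpha)}$ has advantage $2^{-O(\ell^\alpha)}$.

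## 3 FROM HIDDEN DIRECTIONS TO MONOTONE CLASSIFIERS

In Sections 3 and 4, let $\mathbf u=(1,\dots,1)/\sqrt d$ and $z=\mathbf u\cdot\mathbf x$. Both lower bounds follow from the next theorem.

**Theorem 3.1 (Main Construction).** Let $\theta,T\ge1$ and $\Gamma\ge1/4$. Let $\Psi>0$ be a smooth function of the projection of $\mathbf x$ onto $\mathbf u^\perp$, with $\mathbb E\Psi=1$. Suppose that

- (a) $|\partial_i\Psi|\le\theta\Psi/\sqrt d$ for every coordinate $i$;
- (b) some unit $\mathbf w\perp\mathbf u$ has $\mathbb E[\Psi\mid\mathbf w\cdot\mathbf x=s]\ge e^\Gamma$ whenever $|s-T|\le4$.

Take $t\ge\max\{100\theta,100T,8\theta T^2/\Gamma\}$ with $\sup\Psi\le e^{t^2}$, and define
$$f_\Psi(\mathbf x)=\begin{cases}1,&z\ge3t,\\ Ae^{\theta(z-t)}\Psi(\mathbf x),&z<3t,\end{cases}\qquad A=\frac{\Phi(-3t)}{1-\mathbb E[e^{\theta(z-t)};z<3t]}.$$
Let $f_1$ be the same function with $\Psi$ replaced by $1$, and put $\gamma_0=U_{f_1}(\mathbf u,t)$. Then:

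1. $f_1$ and $f_\Psi$ are monotone classifiers with mean $A$.
2. Under $f_1$, every measurable subgroup has unfairness at most $\gamma_0$.
3. Some unit $\mathbf v$ has $U_{f_\Psi}(\mathbf v,t)\ge\gamma_0+e^{-6t^2}$.

*Proof.* (1) Since $\mathbb Ee^{\theta(z-t)}=e^{\theta^2/2-\theta t}\le1/2$, we have
$$\Phi(-3t)\le A\le2\Phi(-3t)\le e^{-9t^2/2}.$$
For $z<3t$ this gives $Ae^{\theta(z-t)}\Psi\le\exp(-9t^2/2+t^2/50+t^2)<1$. Therefore
$$f_\Psi=\max\big\{\mathbb 1\{z\ge3t\},\ \min\{1,Ae^{\theta(z-t)}\Psi\}\big\}.$$
By (a), $\partial_i(e^{\theta z}\Psi)=e^{\theta z}(\theta\Psi/\sqrt d+\partial_i\Psi)\ge0$, so $f_\Psi$ is monotone. Since $\Psi$ is independent of $z$, the definition of $A$ gives $\mathbb Ef_\Psi=A$. The same holds for $f_1$.

(2) For every $g$, we have $|\mathbb E[(f_1-A)\mathbb 1_g]|\le\mathbb E(f_1-A)_+$. The right side equals $\gamma_0$, because $\{f_1\ge A\}=\{z\ge t\}$.

(3) Let $\mu=\Phi(-t)$. The bound $\Pr\{z\ge t+y\mid z\ge t\}\le e^{-ty}$ gives $\mathbb E[e^{\theta(z-t)}\mid z\ge t]\le t/(t-\theta)$. Thus
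$$\mathbb E[f_1;z\ge t]\le\Phi(-3t)+1.02A\mu.\tag{1}$$

Put $b=T/t\le0.01$, $a=\sqrt{1-b^2}$, $\mathbf v=a\mathbf u+b\mathbf w$ and $s=\mathbf w\cdot\mathbf x$. The variables $r=az+bs$ and $r'=as-bz$ are independent standard normals. So the event
$$E=\{t\le r\le t+1,\ |r'|\le3\}$$
has probability at least $0.99\mu$. On $E$, we have $|s-T|=|br+ar'-T|\le4$, and
$$3t>z=ar-br'\ge t-b^2t-3b\ge t-4T^2/t.$$
In particular $\theta(z-t)\ge-\Gamma/2$ on $E$. By (b),
$$\mathbb E[f_\Psi;E]\ge0.99e^{\Gamma/2}A\mu\ge1.12A\mu.$$

If $z\ge3t$ and $r<t$, then $s<-100t$. Hence $\Pr\{z\ge3t,\ r<t\}\le\Phi(-3t)\Phi(-100t)\le0.01A\mu$. Adding the contributions of the disjoint events $E$ and $\{z\ge3t,\ r\ge t\}$ gives
$$\mathbb E[f_\Psi;r\ge t]\ge\Phi(-3t)+1.11A\mu.\tag{2}$$
Both halfspaces have mass $\mu$, and both classifiers have mean $A$. By (1) and (2), the covariances differ by at least $0.09\,\Phi(-3t)\Phi(-t)$. This is at least $e^{-6t^2}$ because $t\ge100$. ∎

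**Remark 3.2.** If $4\epsilon\le e^{-6t^2}$, an $\epsilon$-auditor distinguishes $f_1$ from $f_\Psi$ with advantage at least $1/4$. For a non-constructive auditor, compare its output with $\gamma_0+2\epsilon$. If it returns a subgroup $g$, use instead an $\epsilon/2$-accurate estimate of $|\mathbb E[(\mathbb 1\{c=1\}-A)\mathbb 1_g]|$. This costs one statistical query or $O(1/\epsilon^2)$ examples, and $g$ need not be a halfspace.

## 4 THE HARDNESS OF AUDITING MONOTONE CLASSIFIERS

### 4.1 A Tight Statistical Query Bound

**Theorem 4.1.** There are constants $c_0,\epsilon_0>0$ such that the following holds for $\exp(-d^{1/3})\le\epsilon\le\epsilon_0$. Every SQ $\epsilon$-auditor for monotone classifiers over general halfspaces, constructive or not, makes at least $e^{c_0\sqrt d}$ queries or uses a tolerance below $d^{-c_0\log(1/\epsilon)}$.

The proof needs a profile that matches $n$ moments and is exponentially large at distance $O(\sqrt n)$. Its logarithmic derivative must also be $O(\sqrt n)$.

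**Lemma 4.2.** There is a constant $C$ such that, for each even $n\ge16$, some smooth $G:\mathbb R\to\mathbb R$ satisfies:

1. $\int Gp\,\varphi=0$ for every polynomial $p$ of degree less than $n$.
2. $-1/2\le G\le C^n$ and $|G'|\le C\sqrt n\,(1+G)$.
3. $G\ge e^{n/3}$ on $[42\sqrt n,44\sqrt n]$.

*Proof.* The roots $y_1,\dots,y_n$ of $h_n$ are real and lie in $[-2\sqrt n,2\sqrt n]$. With $\lambda=\sqrt{1.001}$, set
$$H(y)=\prod_{i=1}^n\frac{y-y_i}{10\sqrt n},\qquad G(s)=H(\lambda s)e^{-s^2/2000}.$$
Then $G(s)\varphi(s)=H(\lambda s)\varphi(\lambda s)$, so (1) follows from the orthogonality of $h_n$. On the interval in (3), $G\ge4^ne^{-n}\ge e^{n/3}$.

For $|y|\le3\sqrt n$, we have $|H|\le2^{-n}$ and $|H'|\le\sqrt n\,2^{-n}$. For $|y|>3\sqrt n$, we have $H>0$ and $|H'|\le\sqrt n\,H$. Hence, everywhere,
$$G\ge-2^{-n},\qquad |H'(\lambda s)|e^{-s^2/2000}\le\sqrt n\,(1+G(s)).$$

Next, $|G(s)|\le\kappa(|s|/\sqrt n)^n$, where $\kappa(y)=(\lambda y+2)e^{-y^2/2000}/10$. The function $\kappa$ is bounded, which gives $G\le C^n$. Also $\kappa(y)\le1/y$ beyond some constant $y_0\ge1$. So $|sG(s)|$ is at most $y_0\sqrt n\,(1+G(s))$ when $|s|\le y_0\sqrt n$, and at most $\sqrt n$ otherwise. Substituting these bounds into
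$$G'(s)=\lambda H'(\lambda s)e^{-s^2/2000}-sG(s)/1000$$
proves (2). ∎

*Proof of Theorem 4.1.* A small $\epsilon_0$ forces $d$ to be large. By ignoring a coordinate, we may assume $d$ is even.

*The hard family.* Draw vectors $(\boldsymbol\sigma,-\boldsymbol\sigma)/\sqrt d$ with $\boldsymbol\sigma$ uniform in $\{\pm1\}^{d/2}$. All of them are orthogonal to $\mathbf u$. By Hoeffding's inequality, two of them have inner product exceeding $d^{-1/4}$ in magnitude with probability at most $2e^{-\sqrt d/4}$. So there is a set $W$ of $\lfloor e^{\sqrt d/8}\rfloor$ such vectors in which no pair does.

For $\mathbf w\in W$, let $\Psi_{\mathbf w}=1+G(\mathbf w\cdot\mathbf x)$. Theorem 3.1 applies with
$$\theta=C\sqrt n,\qquad T=43\sqrt n,\qquad\Gamma=n/3,\qquad t=C'\sqrt n,$$
where $C'$ is a large constant. Choose the largest even $n$ with $e^{-6t^2}\ge4\epsilon$. Then $n=\Theta(\log(1/\epsilon))$ and $n\le d^{1/3}$. Put $\tau=3d^{-n/8}$, which is below $\epsilon/2$ for large $d$.

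*Correlations.* The difference $\Delta_{\mathbf w}=f_{\Psi_{\mathbf w}}-f_1$ is a fixed function of $z$ times $G(\mathbf w\cdot\mathbf x)$, and $|\Delta_{\mathbf w}|\le1$. Recall that
$$\mathbb E[h_i(\mathbf w\cdot\mathbf x)h_j(\mathbf w'\cdot\mathbf x)]=\mathbb 1\{i=j\}(\mathbf w\cdot\mathbf w')^j.$$
With Lemma 4.2(1), this gives $|\mathbb E\Delta_{\mathbf w}\Delta_{\mathbf w'}|\le d^{-n/4}$ for distinct $\mathbf w,\mathbf w'\in W$.

*Counting.* Fix a query $\chi$. Its expectations under $f_{\Psi_{\mathbf w}}$ and $f_1$ differ by $\mathbb E[\Delta_{\mathbf w}(\chi(\mathbf x,1)-\chi(\mathbf x,-1))]$. Suppose this exceeds $\tau$ in magnitude for $M$ vectors $\mathbf w$. Summing with the appropriate signs and applying Cauchy–Schwarz gives
$$M^2\tau^2\le4(M+M^2d^{-n/4}).$$
Thus $M\le d^{n/4}\le e^{\sqrt d/32}$.

Let the oracle return the expectation under $f_1$ whenever that is a valid answer, and draw $\mathbf w$ uniformly from $W$. An algorithm making at most $e^{\sqrt d/16}$ queries of tolerance at least $\tau$ then sees the same transcript under both classifiers with probability $1-o(1)$. By Remark 3.2, no auditor can stay within these limits. ∎

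### 4.2 Hardness for All Algorithms

**Theorem 4.3.** Under Assumption 2.5, for every $\beta\in(0,1/2)$, no $(1/d)$-auditor for monotone classifiers over general halfspaces runs in time $d^{(\log d)^\beta}$. In particular, none runs in time $\mathrm{poly}(d/\epsilon)$. This includes non-constructive auditors.

Call a secret *$k$-sparse* if it has exactly $k$ nonzero entries, each $\pm1$. We use the following reduction of Gupte, Vafa and Vaikuntanathan, with security parameter $\ell$.

**Proposition 4.4 ([12, Section 4]).** Suppose that $q\le\mathrm{poly}(\ell)$ and
$$\sigma\ge4\sqrt{\omega(\log\ell)+\ln n+\ln m},\qquad k\log_2(n/k)\ge(\ell+1)\log_2q+\omega(\log\ell).$$
Suppose an algorithm has constant advantage on $m$ samples of $n$-dimensional LWE with a random $k$-sparse secret and noise width $2\sigma\sqrt{k+1}$. Then, with $\mathrm{poly}(n,m,q,\ell)$ additional time, one obtains advantage $\Omega(1/m)$ on $\ell$-dimensional LWE with a uniform secret and width $\sigma$.

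*Proof of Theorem 4.3.* Fix $\beta<\beta_1<\beta_2<1/2$. Given $\ell$, set
$$d=2^{\lceil\ell^{1/(1+\beta_1)}\rceil},\quad n=d-1,\quad k=\lceil(\log d)^{\beta_2}\rceil,\quad\sigma=C\sqrt\ell.$$
Let $q\in[\ell^2,2\ell^2]$ be prime. With $m=d^{O((\log d)^\beta)}$, the hypotheses of Proposition 4.4 hold, and $m=2^{O(\ell^\alpha)}$ for $\alpha=(1+\beta)/(1+\beta_1)<1$. It therefore suffices to solve this sparse LWE problem using the auditor.

Let $J$ be the support of the secret. The noise is symmetric and has width $o(q)$, so $\nu=\mathbb Ee^{2\pi ie/q}$ is real and at least $0.9$.

*Making the attributes Gaussian.* Define a joint law of $(a,y)\in\mathbb Z_q\times\mathbb R$ as follows. Draw independent standard normals $\xi,\xi'$ and put $y=(\xi+\xi')/\sqrt2$. Let $a$ be the integer nearest to $\pm q\Phi(-\xi)/2$, with a random sign, reduced modulo $q$. Then $a$ is uniform. By the sign symmetry,
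$$\psi(y):=\mathbb E[e^{\pm2\pi ia/q}\mid y]=\mathbb E_{\zeta\sim\mathcal N(0,1)}\,\rho\big((y+\zeta)/\sqrt2\big).$$
Here $\rho(\xi)=\cos(2\pi a/q)\in[-1,1]$, and $\rho(\xi)=1$ for $\xi\ge\sqrt{2\ln q}$.

Let $\mathbf u,\mathbf b_1,\dots,\mathbf b_{d-1}$ be the orthonormal Hadamard basis, whose entries are $\pm1/\sqrt d$. Given a sample $(\mathbf a,Y)$, draw each $y_j$ from its law given $a_j$, and draw a fresh standard normal $z$. Then $\mathbf x=z\mathbf u+\sum_jy_j\mathbf b_j$ is standard Gaussian.

*Making the decision.* Put
$$L=10\sqrt{\ln(kq)},\quad\theta=L+1,\quad T=L\sqrt k+4,\quad\Gamma=1/4,\quad t=100\theta T^2.$$
Accept if $z\ge3t$. Otherwise accept with probability $Ae^{\theta(z-t)}(1+\frac12\cos(2\pi Y/q))$. For uniform $Y$, the resulting classifier is exactly $f_1$. For LWE samples it is exactly $f_\Psi$, where
$$\Psi=1+\frac\nu2\prod_{j\in J}\psi(y_j)\in[1/2,3/2].$$
Since $\mathbb E\psi=0$, we have $\mathbb E\Psi=1$.

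*Condition (a).* Let $\varsigma\in\{\pm1\}$ be the sign of $\psi(y)$. Then $\psi'(y)=\mathbb E[\zeta(\rho-\varsigma)]$ and $\mathbb E|\rho-\varsigma|=1-|\psi(y)|$. Splitting the expectation at $|\zeta|=L$ gives
$$|\psi'|\le L(1-|\psi|)+4\varphi(L)\le L(1-|\psi|)+1/k.$$
For numbers $p_j\in[0,1]$, the sum $\sum_j(1-p_j)\prod_{i\ne j}p_i$ is at most $1$, since it is the probability that exactly one of several independent events fails. Hence $\sum_j|\partial\Psi/\partial y_j|\le(L+1)/2\le\theta\Psi$. The basis entries have magnitude $1/\sqrt d$, so (a) follows.

*Condition (b).* Let $\mathbf w=k^{-1/2}\sum_{j\in J}\mathbf b_j$, and condition on $\mathbf w\cdot\mathbf x=s\ge L\sqrt k$. For $j\in J$ and independent normals $\zeta_j$, the variable $(y_j+\zeta_j)/\sqrt2$ is Gaussian with mean at least $L/\sqrt2$ and variance at most $1$. It falls below $\sqrt{2\ln q}$ with probability at most $(kq)^{-15}$. So the conditional mean of $\prod_{j\in J}\psi(y_j)$ is at least $1-2k(kq)^{-15}\ge0.9$. That of $\Psi$ is then at least $1.4>e^{1/4}$.

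Finally, $t^2=O(k^2\log^3(kq))=o(\log d)$, so $e^{-6t^2}\ge4/d$ for large $d$. Theorem 3.1 and Remark 3.2 give the required distinguisher. ∎

**Corollary 4.5 (One exempt attribute).** Theorems 4.1 and 4.3 hold for *homogeneous* halfspaces if the classifier is monotone in all attributes but one.

*Proof.* Let $\delta=e^{-6t^2}$ and $I=[1,1+\delta/(2t)]$. Add a Gaussian attribute $x_0$, and put $p=\Pr\{x_0\in I\}\ge\delta/(40t)$. For $f\in\{f_1,f_\Psi\}$, accept with probability $f(\mathbf x)$ if $x_0\in I$, and with probability $A$ otherwise. Examples and statistical queries for this classifier can be simulated from those for $f$.

Its covariance with a subgroup $g$ is $\mathbb E[(f(\mathbf x)-A)\mathbb 1_I(x_0)\mathbb 1_g]$. For $f_1$ this has magnitude at most $p\gamma_0$. For $f_\Psi$, the homogeneous halfspace $\{\mathbf v\cdot\mathbf x\ge tx_0\}$ attains at least $p(\gamma_0+\delta/2)$, because $U$ is $1$-Lipschitz in the threshold. The gap is at least $e^{-13t^2}$, and both proofs apply with this value in place of $e^{-6t^2}$. ∎

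## 5 AUDITING MONOTONE CLASSIFIERS UNDER GAUSSIAN DATA

In this section $f$ is monotone, $\epsilon$ is below a small constant, and $F=f^\epsilon$. By Fact 2.4 and a rescaling of $\epsilon$, it suffices to audit $F$ to error $O(\epsilon)$.

### 5.1 Homogeneous Halfspaces

**Theorem 5.1.** Monotone classifiers have an $\epsilon$-auditor over homogeneous halfspaces that uses $O(d/\epsilon^3)$ examples and time $O(d^2/\epsilon^3)$.

The reason is that unfairness is concave on the nonnegative part of the sphere.

**Lemma 5.2.** The function $V(\mathbf v)=U_F(\mathbf v,0)$ is concave along every great-circle arc contained in $\{\mathbf v\ge0\}$.

*Proof.* Write the arc as $\mathbf v_\alpha=\mathbf v\cos\alpha+\mathbf w\sin\alpha$, and put $\mathbf w_\alpha=\mathbf v_{\alpha+\pi/2}$. Let $\bar F$ be the function on the plane of the arc obtained by averaging $F$ over the orthogonal directions. In polar coordinates,
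$$V(\mathbf v_\alpha)=\frac1{2\pi}\int_{\alpha-\pi/2}^{\alpha+\pi/2}\int_0^\infty\bar F(s\mathbf v_\vartheta)\,se^{-s^2/2}\,ds\,d\vartheta-\tfrac12\mathbb EF.$$
The first derivative in $\alpha$ is $\frac1{2\pi}\int_{\mathbb R}\bar F(s\mathbf w_\alpha)\,se^{-s^2/2}\,ds$. Since $d\mathbf w_\alpha/d\alpha=-\mathbf v_\alpha$, the second derivative is
$$-\frac1{2\pi}\int_{\mathbb R}\partial_{\mathbf v_\alpha}\bar F(s\mathbf w_\alpha)\,s^2e^{-s^2/2}\,ds.$$
This is nonpositive when $\mathbf v_\alpha\ge0$. ∎

**Algorithm 1.** Set $\sigma=\tan\epsilon$, $\eta=\epsilon^2/d$, $N=\lceil d/\epsilon^3\rceil$ and $\mathbf v_1=\mathbf e_1$. For $i=1,\dots,N$, draw an example $(\mathbf x,c)$ of $f$ and compute
$$\mathbf g_i=\frac{\mathbb 1\{c=1\}}{\sigma}\,\varphi\Big(\frac{\mathbf v_i\cdot\mathbf x}{\sigma}\Big)\big(\mathbf x-(\mathbf v_i\cdot\mathbf x)\mathbf v_i\big),\qquad\mathbf v_{i+1}=\frac{|\mathbf v_i+\eta\mathbf g_i|}{\|\mathbf v_i+\eta\mathbf g_i\|}.$$
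Return one of $\mathbf v_1,\dots,\mathbf v_N$ uniformly at random.

*Proof of Theorem 5.1.* On the sphere, $V(\mathbf v)=\mathbb E[f(\mathbf x)\Phi(\mathbf v\cdot\mathbf x/\sigma)]-\frac12\mathbb Ef$. So $\mathbf g_i$ is an unbiased estimate of the tangential gradient $\nabla V(\mathbf v_i)$. Also $\mathbb E\|\mathbf g_i\|^2\le d/\sigma\le d/\epsilon$.

By Fact 2.3, $V$ has a maximizer $\mathbf v^*\ge0$. Write $\mathbf v^*=\mathbf v_i\cos\alpha+\mathbf w\sin\alpha$, with $\mathbf w\perp\mathbf v_i$ a unit vector and $0\le\alpha\le\pi/2$. Lemma 5.2 gives
$$0\le V(\mathbf v^*)-V(\mathbf v_i)\le\alpha\,\nabla V(\mathbf v_i)\cdot\mathbf w\le\tfrac\pi2\,\nabla V(\mathbf v_i)\cdot\mathbf v^*.$$

Since $\mathbf g_i\perp\mathbf v_i$, the normalization is a projection onto the unit ball. Neither this projection nor taking absolute values increases the distance to $\mathbf v^*$. Thus
$$\|\mathbf v_{i+1}-\mathbf v^*\|^2\le\|\mathbf v_i-\mathbf v^*\|^2-2\eta\,\mathbf g_i\cdot\mathbf v^*+\eta^2\|\mathbf g_i\|^2.$$
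Summing and taking expectations bounds the expected error of the output by
$$\frac\pi2\Big(\frac1{\eta N}+\frac{\eta d}{2\epsilon}\Big)\le3\epsilon.$$
By Markov's inequality, the error is at most $9\epsilon$ with probability at least $2/3$. ∎

### 5.2 General Halfspaces

**Theorem 5.3.** Monotone classifiers have an $\epsilon$-auditor over general halfspaces that runs in time $d^{O(\log(1/\epsilon))}2^{\mathrm{poly}(1/\epsilon)}$. It can be implemented with statistical queries of tolerance $d^{-O(\log(1/\epsilon))}$.

We first show that a direction invisible to $O(\log(1/\epsilon))$ moments cannot noticeably increase the unfairness. For orthonormal $\mathbf m,\mathbf w$, define
$$c_{ij}=\mathbb E[F(\mathbf x)h_i(\mathbf m\cdot\mathbf x)h_j(\mathbf w\cdot\mathbf x)].$$
Smoothing multiplies Hermite coefficients of degree $i+j$ by $(\cos\epsilon)^{i+j}$, so $|c_{ij}|\le(\cos\epsilon)^{i+j}$.

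**Lemma 5.4.** There are $K=O(\log(1/\epsilon))$, $\eta=\epsilon^{O(1)}$ and $D=\mathrm{poly}(1/\epsilon)$ with the following property. Let $\mathbf v=a\mathbf m+b\mathbf w\ge0$ be a unit vector with $a,b\ge0$. If $|c_{ij}|\le\eta$ for all $0\le i\le D$ and $1\le j\le K$, then for every $t$,
$$U_F(\mathbf v,t)\le|U_F(\mathbf m,t)|+6\epsilon.$$

*Proof.* Write $z=\mathbf m\cdot\mathbf x$, $s=\mathbf w\cdot\mathbf x$ and $r=az+bs$. Define
$$M(r)=\frac{\Phi(r)}{\varphi(r)}=\int_0^\infty e^{\lambda r-\lambda^2/2}\,d\lambda,\qquad S(r)=\min\{\Phi(-t)M(r),\ \Phi(t)M(-r)\}.$$
The first term is the minimum for $r\le t$, and the second for $r\ge t$. Also $0\le S\le M(0)<2$, and $(S\varphi)'=-(\mathbb 1\{r\ge t\}-\Phi(-t))\varphi$. Integration by parts gives Stein's identity
$$U_F(\mathbf v,t)=\mathbb E[Q\,S(r)],\qquad Q=\mathbb E[\partial_{\mathbf v}F\mid z,s].\tag{3}$$
Monotonicity and Fact 2.4 give $0\le Q\le1/\epsilon$.

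We will take $\eta\le\epsilon$. If $a<\epsilon$, then (3) is at most $2\mathbb EQ=2(ac_{10}+bc_{01})\le4\epsilon$. So assume $a\ge\epsilon$.

*A majorant that is smooth in $s$.* Put $R=2\sqrt{\ln(1/\epsilon)}$ and $\Lambda=3R$. Let $M_\Lambda$ be the integral defining $M$, restricted to $[0,\Lambda]$. We choose between the two terms of $S$ according to $z$ rather than $r$:
$$P=\begin{cases}\Phi(-t)M_\Lambda(r),&z\le t,\\ \Phi(t)M_\Lambda(-r),&z>t.\end{cases}$$
For $|r|\le R$, we have $M(r)-M_\Lambda(r)\le\int_{3R}^\infty e^{-\lambda R/2}d\lambda\le\epsilon^2$, and so $P\ge S(r)-\epsilon^2$. Moreover $P\ge0$ everywhere, and $\Pr\{|r|>R\}\le\epsilon^2$. Since $0\le Q\le1/\epsilon$,
$$U_F(\mathbf v,t)\le\mathbb E[QP]+3\epsilon.\tag{4}$$

Expand $P$, $Q$ and $\mathbb E[F\mid z,s]$ in the basis $h_j(s)$, with coefficients $P_j(z)$, $Q_j(z)$ and $F_j(z)$. Then
$$\mathbb E[QP]=\sum_{j\ge0}\mathbb E[Q_jP_j],\qquad Q_j=aF_j'+b\sqrt{j+1}\,F_{j+1}.$$
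The generating function
$$e^{\lambda r-\lambda^2/2}=e^{\lambda az-\lambda^2a^2/2}\sum_j\frac{(\lambda b)^j}{\sqrt{j!}}h_j(s)$$
gives two bounds. The substitution $\lambda\mapsto a\lambda$ shows $P_0(z)\le S(z)/a$. Using $(2\Lambda)^{2j}/j!\le e^{4\Lambda^2}$, we also get
$$\|P_j\|_2\le\Lambda e^{\Lambda^2/2}\frac{\Lambda^j}{\sqrt{j!}}\le2^{-j}B,\qquad B=e^{3\Lambda^2}=\epsilon^{-108}.$$

*The terms $j\ge1$.* Choose $D$ with $(\cos\epsilon)^D\le\eta$. For $1\le j\le K$ and every $i$, we then have $c_{ij}^2\le\eta(\cos\epsilon)^i$. Therefore
$$\|F_j\|_2^2+\|F_j'\|_2^2=\sum_i(1+i)c_{ij}^2\le\frac{\eta}{(1-\cos\epsilon)^2}\le\frac{9\eta}{\epsilon^4}=:\zeta^2.$$
Thus $\|Q_j\|_2\le2\zeta\sqrt K$ for $1\le j<K$, while $\|Q_j\|_2\le1/\epsilon$ for all $j$. It follows that
$$\sum_{j\ge1}|\mathbb E[Q_jP_j]|\le2\zeta\sqrt K\,B+2^{1-K}B/\epsilon.$$
Choose $K=O(\log(1/\epsilon))$ and then $\eta=\epsilon^{O(1)}$ so that this is at most $\epsilon$ and $\zeta\le\epsilon^2$.

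*The term $j=0$.* Since $Q_0\ge0$,
$$\mathbb E[Q_0P_0]\le\tfrac1a\mathbb E[Q_0S(z)]=\mathbb E[F_0'S(z)]+\tfrac ba\mathbb E[F_1S(z)]\le U_F(\mathbf m,t)+2\epsilon.$$
The last step uses Stein's identity in the direction $\mathbf m$. Substituting both bounds into (4) proves the lemma. ∎

For a unit vector $\mathbf m$, let $C_{ij}$ be the symmetric tensor of order $j$ on $\mathbf m^\perp$ with $\langle C_{ij},\mathbf w^{\otimes j}\rangle=c_{ij}$ for all unit $\mathbf w\perp\mathbf m$. Its squared Frobenius norm is a sum of squared Hermite coefficients of $F$, so it is at most $1$.

**Algorithm 2.** Put $\kappa=\epsilon^2\eta^2/100$. Build a tree of unit vectors with root $\mathbf e_1$ and depth $\lceil1/\kappa\rceil$. At each node $\mathbf m$:

1. Estimate each $C_{ij}$, for $0\le i\le D$ and $1\le j\le K$, to Frobenius error $\eta/2$.
2. Flatten each estimate into a matrix with $d-1$ rows. Keep its left singular vectors with singular value at least $\eta/4$.
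3. For each kept vector $\mathbf e$, add as children a $\kappa$-net of the unit circle in $\mathrm{span}(\mathbf m,\mathbf e)$.

Estimate $|U_F(\mathbf m,t)|$ within $\epsilon$ for all nodes $\mathbf m$ and all $t$ in an $\epsilon$-grid of $[-R,R]$. Return the best pair.

*Proof of Theorem 5.3.* Halfspaces with $|t|>R$ have unfairness at most $\epsilon^2$. So fix a pair $(\mathbf v,t)$ that is optimal among those with $|t|\le R$. By Fact 2.3, we may take $\mathbf v\ge0$ and $U_F(\mathbf v,t)\ge0$.

Consider a node $\mathbf m$ with $a=\mathbf m\cdot\mathbf v\ge0$, as holds at the root, and write $\mathbf v=a\mathbf m+b\mathbf w$ with $b\ge0$. Call the node *good* if $|U_F(\mathbf m,t)|\ge U_F(\mathbf v,t)-6\epsilon$. If it is not good, Fact 2.4 gives $b\ge\epsilon$, and Lemma 5.4 gives some $|c_{ij}|>\eta$ in the range of Step 1.

The corresponding estimated matrix $\hat C$ satisfies $\|\hat C^\top\mathbf w\|\ge\eta/2$ and $\|\hat C\|_F\le2$. Its singular value decomposition gives
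$$\eta^2/4\le\eta^2/16+4\max_{\mathbf e\text{ kept}}(\mathbf w\cdot\mathbf e)^2.$$
So some kept $\mathbf e$ has $|\mathbf w\cdot\mathbf e|\ge\eta/5$. The projection of $\mathbf v$ onto $\mathrm{span}(\mathbf m,\mathbf e)$ then has length
$$\sqrt{a^2+b^2(\mathbf w\cdot\mathbf e)^2}\ge a+2\kappa.$$
Hence some child $\mathbf m'$ has $\mathbf m'\cdot\mathbf v\ge a+\kappa$. Inner products of unit vectors cannot exceed $1$, so the tree contains a good node, and the output has error $O(\epsilon)$.

Each matrix contributes at most $64/\eta^2$ vectors, so the tree has $2^{\mathrm{poly}(1/\epsilon)}$ nodes. Each tensor entry is the expectation of $\mathbb 1\{c=1\}$ times a polynomial with second moment at most $1$. It is needed to accuracy $2\tau'$, where $\tau'=\eta d^{-K/2}/4$. Truncating the polynomial at magnitude $1/\tau'$ changes the expectation by at most $\tau'$. So one statistical query of tolerance $\tau'^2=d^{-O(\log(1/\epsilon))}$ suffices per entry. Hoeffding's inequality and a union bound implement all these queries from examples in the stated time. ∎

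## 6 FUTURE WORK

Theorems 4.1 and 5.3 determine the exponent of $d$ for SQ auditors up to a constant factor. We do not know whether the factor $2^{\mathrm{poly}(1/\epsilon)}$ can be removed, or whether Theorem 4.3 extends to every $\beta<1$.

Our hard subgroups for fully monotone classifiers have mass $\epsilon^{\Theta(1)}$, while subgroups of mass exactly $1/2$ are easy to audit. It is open whether subgroups of another fixed mass, such as $1/3$, admit a fully polynomial auditor. It is also open whether the lower bounds hold when the decision is a deterministic monotone function of the observed attributes alone.

## References

[1] D. Hsu, J. Huang, B. Juba. Distribution-specific auditing for subgroup fairness. FORC 2024.

[2] M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. ICML 2018.

[3] J. Huang, B. Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446, 2026.

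[4] S. Wang, M. Gupta. Deontological ethics by monotonicity shape constraints. AISTATS 2020.

[5] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.

[6] S. Tikhonov, A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

[7] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT 2021.

[8] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC 2022.

[9] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Massart noise under structured distributions. COLT 2020.

[10] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

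[11] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.

[12] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS 2022; arXiv:2204.02550.

[13] I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML 2023.

[14] A. Klivans, P. Kothari. Embedding hard learning problems into Gaussian space. RANDOM 2014.

[15] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA 2015.

[16] I. Diakonikolas, L. Ren, N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238, 2024.

[17] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. FOCS 2024.
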